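# A Short Analysis of the Selection Step in Stable Adaptive Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stable adaptive model selection (SAMS) recruits the variable whose Lasso coefficient first reaches a threshold. The main theorem of Fu and Fan (2014) states that, with high probability, this variable is a true one. Their proof examines one point of the Lasso path and shows that no noise coefficient reaches the threshold there. We prove this bound under fewer conditions and at the announced rate, using two short deterministic lemmas and one union bound. We also show that one point is not enough: the theorem is false as printed, since a noise variable can be recruited with limiting probability 1/2 under all of its hypotheses. When the population conditions are imposed along the path, the same short proof gives the full conclusion.

Keywords: Greedy algorithm; High dimension; Lasso path; Robust spark; Threshold

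## 1 Introduction

The Lasso (Tibshirani, 1996) often admits noise variables with small coefficients. To keep them out, Fu and Fan (2014) propose SAMS, which follows the least angle regression path (Efron et al., 2004) until a coefficient reaches a threshold $\tau$, recruits that variable, and refits. Their main result, Theorem 2, is formulated for the Lasso path. It asserts that if only true variables have been recruited so far, then the next one is true with probability $1-o(p^{-c_7})$.

Their proof absorbs part of the error into a random coefficient vector and solves a restricted Lasso problem. It then certifies the solution globally, in the manner of Wainwright (2009). This requires assumptions over a neighborhood of coefficient vectors, a collinearity condition, and three Gaussian estimates. The outcome is their inequality (13): at the penalty where a population path first reaches $\tau$, all sample noise coefficients are below $\tau$.

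We obtain this bound by subtracting two optimality conditions. The random coefficient vector, the neighborhood, the restricted problem, and the collinearity condition are all unnecessary, and one Gaussian estimate suffices.

We cannot prove the printed theorem verbatim, because it is false. Lasso coefficients need not be monotone, so a noise coefficient can cross $\tau$ and fall back before the point being examined. We give an explicit counterexample, and we prove the intended conclusion under a pathwise form of the conditions.

Our tools have precedents. Comparison with the noiseless Lasso is used by Fu and Fan, and earlier by Meinshausen and Yu (2009). Closest to our Lemma 1 is van de Geer (2018, Corollary 8.2), who bounds the distance between the noisy and noiseless fits using slack in the noiseless optimality conditions. We pass to coefficients by a cone argument of the kind found in Bickel et al. (2009). Our Lemma 2 adapts Maurey's random sparsification, which Oliveira (2013) uses for restricted eigenvalues, with the pairwise rounding step of Deville and Tillé (1998). In related work, Gregory and Nordman (2026) compare sample and population least angle regression paths for $p<n$, and also exclude ties along the path. None of these results is assumed below.

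Section 2 describes the selection step and the example. Section 3 states the results, and the appendices contain the proofs.

## 2 Stable Adaptive Model Selection

Let $y=X\beta_0+\varepsilon$, where $X$ is a fixed $n\times p$ matrix whose columns have norm $\sqrt n$. Write $\mathcal S_0=\operatorname{supp}(\beta_0)$ and $s=|\mathcal S_0|$. Limits are taken as $n,p\to\infty$; see Appendix B for bounded $p$.

### 2.1 The selection step

Fix an active set $\mathcal A\subsetneq\mathcal S_0$, put $\mathcal S=\mathcal S_0\setminus\mathcal A$, and let $P_{\mathcal A}$ denote projection onto the span of $X_{\mathcal A}$. We use the reduced model from Fu and Fan's proof, whose design is $X_{\mathcal A^c}$. Coefficient vectors are therefore indexed by $\mathcal A^c=\mathcal S\cup\mathcal S_0^c$. The current residual is
$$
\tilde y=(I-P_{\mathcal A})y=X_{\mathcal A^c}b+\tilde\varepsilon ,
$$
where $b$, their $\tilde\beta_0$, vanishes outside $\mathcal S$ and
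$$
\mu=(I-P_{\mathcal A})X_{\mathcal S}\beta_{0,\mathcal S},\qquad
b_{\mathcal S}=(X_{\mathcal S}^TX_{\mathcal S})^{-1}X_{\mathcal S}^T\mu,\qquad
\tilde\varepsilon=(I-P_{\mathcal S})\mu+(I-P_{\mathcal A})\varepsilon .
$$
For $\lambda>0$, the sample and population paths are
$$
\hat\beta^\lambda\in\arg\min_\beta\Big\{\tfrac1{2n}\|\tilde y-X_{\mathcal A^c}\beta\|_2^2+\lambda\|\beta\|_1\Big\},\qquad
\beta^\lambda\in\arg\min_\beta\Big\{\tfrac1{2n}\|X_{\mathcal A^c}(b-\beta)\|_2^2+\lambda\|\beta\|_1\Big\}.
$$
If minimizers are not unique, any continuous choice may be used. As $\lambda$ decreases, SAMS recruits the first variable with $|\hat\beta_j^\lambda|=\tau$. It then refits by least squares and discards coefficients smaller than $\tau$ in magnitude.

Let $\lambda^*(t)$ be the largest $\lambda$ with $\|\beta^\lambda\|_\infty=t$. A condition that mentions this quantity presupposes its existence. Put $\lambda^*=\lambda^*(\tau)$ and $\mathcal A^*=\operatorname{supp}(\beta^{\lambda^*})$.

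### 2.2 An example

Take $\mathcal A=\emptyset$, $p=n$, and $\tau=n^{-1/4}$. Let $\delta_n=c_2\sqrt{(\log n)/n}$ for a constant $c_2>0$, and let $\theta=\tau(1-\delta_n)/10$. Define
$$
\Gamma=\begin{pmatrix}1&0&0.9&0.75\\0&1&0.2+\theta&0.5\\0.9&0.2+\theta&1&0.9\\0.75&0.5&0.9&1\end{pmatrix},\qquad
\begin{aligned}X&=\sqrt n\,\operatorname{diag}(\Gamma,I_{n-4})^{1/2},\\ \beta_0&=(2+\tau/2,\,1,\,0,\dots,0)^T.\end{aligned}
\tag{1}
$$
On the population path, noise variable 3 rises to just below $\tau$. It falls back to about $3\tau/4$ by the time true variable 1 reaches $\tau$. Nothing looks wrong at $\lambda^*$, but sampling error lifts the earlier peak above $\tau$ about half the time. Proposition 1 makes this precise.

## 3 Theoretical properties

Write $Z=n^{-1/2}X_{\mathcal A^c}$ and $G=Z^TZ$.

**Definition 1** (Fan and Lv, 2013). *For a constant $c>0$, the robust spark $\kappa_c$ is the least number of columns of $n^{-1/2}X$ whose Gram matrix has an eigenvalue below $c^2$. If there are no such columns, set $\kappa_c=p+1$.*

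We use only the following two facts about the design:
$$
\|Zv\|_2\ge c\|v\|_2\ \text{ if }\|v\|_0<\kappa_c,\qquad \|Zv\|_2\le\|v\|_1\ \text{ for all }v.
\tag{2}
$$
Let $\lambda_0=c_0\sqrt{(\log p)/n}$, $b_{\min}=\min_{j\in\mathcal S}|b_j|$, and $z^\lambda=G(b-\beta^\lambda)/\lambda$. The next five conditions are Fu and Fan's, with their numbering. Here $c_4,c_5\in(0,1)$ and $c_6>0$ are constants.

**Condition 1.** $s=o(n/\log p)$, $\ s<\kappa_c$, and $\tau\sqrt{n/(s\log p)}\to\infty$.

**Condition 4.** $\max_{j\in\mathcal S_0^c}|\beta_j^{\lambda^*}|\le(1-c_4)\tau$, $\ |\mathcal A^*|<\kappa_c$, and $|\mathcal A^*\cap\mathcal S_0^c|<(cc_4\tau/\lambda_0)^2$.

**Condition 5.** $b_{\min}/\tau\to\infty$.

**Condition 6.** $|z_j^{\lambda^*}|\le1-c_5$ for all $j\notin\mathcal A^*$.

**Condition 8.** $\|n^{-1}X_{\mathcal S_0^c}^T(I-P_{\mathcal S})\mu\|_\infty\le c_6\sqrt{(\log p)/n}$.

Their Theorem 2 assumes more. It imposes Condition 8 for every $\mathcal A\subset\mathcal S_0$. It also includes their Condition 7,
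$$
|\mathcal A^*\cap\mathcal S_0^c|^{1/2}\max_{j\notin\mathcal A^*}\|G_{j,\mathcal A^*}\|_2=o(\lambda^*/\lambda_0).
$$
Finally, it requires Conditions 4, 6 and 7 uniformly when $b$ is replaced by any member of
$$
N=\{w:\operatorname{supp}(w)=\mathcal S,\ \|w-b\|_\infty\le\delta_n\}.
$$
We need none of these additions.

As in their paper, $c_0$ is a sufficiently large constant. For error variance $\sigma^2$, it is enough that
$$
cc_0>c_6+\sqrt2\,\sigma .
\tag{3}
$$
Their argument also needs the factor $c$, when their bound (14) is compared with Condition 4.

To describe the rest of the path, define the nearly active set
$$
T_\lambda=\{j:|z_j^\lambda|>1-c_5\}\supseteq\operatorname{supp}(\beta^\lambda).
$$
Condition 6 says exactly that $T_{\lambda^*}=\mathcal A^*$. The following new condition is thus a pathwise form of Conditions 4 and 6, continued slightly beyond the threshold.

**Condition 9.** *For some $\eta\in(0,\tau)$, which may depend on $n$, every $\lambda\ge\lambda^*(\tau+\eta)$ satisfies*
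$$
\max_{j\in\mathcal S_0^c}|\beta_j^\lambda|\le\tau-\eta,\qquad |T_\lambda|<\kappa_c,\qquad |T_\lambda|\le(c\eta/\lambda_0)^2 .
$$

**Theorem 1.** *Let $\varepsilon\sim N(0,\sigma^2I_n)$, fix $\mathcal A\subsetneq\mathcal S_0$, and assume (3) and Conditions 1, 4, 5, 6 and 8. For some constant $c_7>0$, the following hold with probability $1-o(p^{-c_7})$.*

*(a) We have $\|\hat\beta^{\lambda^*}-\beta^{\lambda^*}\|_\infty<c_4\tau$. In particular, $|\hat\beta_j^{\lambda^*}|<\tau$ for every $j\in\mathcal S_0^c$.*

*(b) If Condition 9 also holds, the next variable recruited by SAMS belongs to $\mathcal S_0\setminus\mathcal A$.*

Part (a) is the bound from which Fu and Fan infer their theorem. Appendix B gives it at their data-dependent penalty as well. Their proof yields a failure probability polynomial in $n$, whereas ours is polynomial in $p$, as their statement announces. Their proof also uses the hypothesis $\lambda^*/\lambda_0\to\infty$ from their Proposition 1. We derive this from the other conditions.

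Part (b) is the conclusion of their theorem. We do not claim that Condition 9 is the weakest possible addition, but some addition is unavoidable.

**Proposition 1.** *For any constants $c_0,c_2,\sigma>0$, model (1) with $N(0,\sigma^2I_n)$ errors satisfies all hypotheses of Theorem 2 of Fu and Fan (2014) for large $n$. Nevertheless, with probability tending to $1/2$, the first variable recruited is noise variable 3, and it survives the ensuing refit.*

When $\mathcal A^*$ is not too large, the original conditions already control $T_\lambda$ along the path.

**Proposition 2.** *Assume Conditions 1, 4, 5 and 6, and suppose $|\mathcal A^*|\tau=o(b_{\min})$, as happens when $|\mathcal A^*|$ is bounded. Define $T_\lambda$ with $c_5/2$ in place of $c_5$. Then, for large $n$, $\lambda^*(2\tau)$ exists and $T_\lambda\subseteq\mathcal A^*$ for all $\lambda\ge\lambda^*(2\tau)$. If also $\mathcal A^*\subseteq\mathcal S$, then Condition 9 holds with $\eta=\tau/2$.*

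## A Proofs of main results

### A.1 Proof of Theorem 1

Put $a=n^{-1}X_{\mathcal A^c}^T\tilde\varepsilon$. The Karush–Kuhn–Tucker (KKT) conditions are
$$
G(b-\beta^\lambda)=\lambda z,\qquad G(b-\hat\beta^\lambda)+a=\lambda\hat z,
\tag{4}
$$
where $z=z^\lambda$ and $\hat z$ are subgradients of $\|\cdot\|_1$ at $\beta^\lambda$ and $\hat\beta^\lambda$. Since $1\le s<\kappa_c$, (2) implies $c\le1$.

The first lemma shows that the two solutions are close when $\lambda$ is large. The second shows that $\lambda$ is large.

**Lemma 1.** *Let $T=T_\lambda$. Suppose that $|T|<\kappa_c$, $\|a\|_\infty\le\nu<c_5\lambda$, and $\rho:=\nu\sqrt{|T|}/(c_5\lambda-\nu)<c$. Then*
$$
\|\hat\beta^\lambda-\beta^\lambda\|_\infty\le\frac{\nu\sqrt{|T|}}{(c-\rho)^2}.
$$

*Proof.* Let $h=\hat\beta^\lambda-\beta^\lambda$, $u=\|h_T\|_2$, and $v=\|h_{T^c}\|_1$. Subtracting the equations in (4) and multiplying by $h$ gives
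$$
\|Zh\|_2^2+\lambda\sum_j(\hat z_j-z_j)h_j=a^Th\le\nu\sqrt{|T|}\,u+\nu v .
$$
Each summand is nonnegative, since subgradients are monotone. For $j\notin T$ we have $\beta_j^\lambda=0$, so the summand equals $|h_j|-z_jh_j\ge c_5|h_j|$. Therefore
$$
\|Zh\|_2^2+(c_5\lambda-\nu)v\le\nu\sqrt{|T|}\,u .
\tag{5}
$$
This gives $v\le\rho u$, and then (2) gives $\|Zh\|_2\ge cu-v\ge(c-\rho)u$. Substituting into (5) yields $u\le\nu\sqrt{|T|}/(c-\rho)^2$. Finally, $\|h\|_\infty\le\max(u,v)=u$. ∎

**Lemma 2.** *Suppose that $|\mathcal S|<\kappa_c$, $\|\beta^\lambda\|_0<\kappa_c$, and $\|\beta^\lambda\|_\infty\le t<b_{\min}$. Then $\lambda\ge c^2b_{\min}-5t$.*

*Proof.* Let $d=b-\beta^\lambda$ and $M=\operatorname{supp}(\beta^\lambda)\setminus\mathcal S$. Outside $\mathcal S$ we have $z_jd_j\le0$, so (4) gives $\|Zd\|_2^2=\lambda z^Td\le\lambda\|d_{\mathcal S}\|_1$.

The support of $d$ may be too large for (2), so we thin it. Form $\min(|\mathcal S|,|M|)$ disjoint pairs $(i,j)\in\mathcal S\times M$. Independently in each pair, choose one coordinate with probability proportional to its magnitude. Keep its sign, raise its magnitude to $|d_i|+|d_j|$, and set the other coordinate to zero.

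The resulting vector $D$ has mean $d$ and $\max(|\mathcal S|,|M|)<\kappa_c$ nonzero entries. Each pair contributes to $ZD$ a vector of norm $|d_i|+|d_j|$, whose mean has norm at least $\big||d_i|-|d_j|\big|$. The total variance of this contribution is thus at most $4|d_i||d_j|\le4t|d_i|$. By Jensen's inequality and (2),
$$
c^2(b_{\min}-t)\|d_{\mathcal S}\|_1\le c^2\|d\|_2^2\le E\|ZD\|_2^2\le\|Zd\|_2^2+4t\|d_{\mathcal S}\|_1\le(\lambda+4t)\|d_{\mathcal S}\|_1 .
$$
Divide by $\|d_{\mathcal S}\|_1>0$ and use $c\le1$. ∎

We now prove the theorem. By (3), choose $K>\sqrt2$ such that $\alpha=(c_6+K\sigma)/(cc_0)<1$, and set $\nu=\alpha c\lambda_0$. Each $a_j$ is Gaussian with variance at most $\sigma^2/n$. Its mean is zero for $j\in\mathcal S$. For $j\in\mathcal S_0^c$, Condition 8 bounds the mean in magnitude by $c_6\sqrt{(\log p)/n}$. Hence, for $0<c_7<K^2/2-1$,
$$
P(\|a\|_\infty>\nu)\le2p^{1-K^2/2}=o(p^{-c_7}).
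\tag{6}
$$
We work on the event $\|a\|_\infty\le\nu$.

For (a), take $\lambda=\lambda^*$ and $\eta=c_4\tau$. Then $T_\lambda=\mathcal A^*$ has at most $s+(c\eta/\lambda_0)^2$ elements, and $s=o((\tau/\lambda_0)^2)$ by Condition 1. For (b), take $\eta$ from Condition 9 and any $\lambda\ge\lambda^*(\tau+\eta)$. In both cases,
$$
\|\beta^\lambda\|_\infty\le2\tau,\qquad |T_\lambda|<\kappa_c,\qquad \nu\sqrt{|T_\lambda|}\le(\alpha+o(1))c^2\eta .
$$
Lemma 2 and Condition 5 give $\lambda/\tau\ge c^2b_{\min}/\tau-10\to\infty$. Since $\nu=o(\tau)$ and $\eta<\tau$, Lemma 1 applies with $\rho\to0$, uniformly over these $\lambda$. For large $n$, therefore,
$$
\|\hat\beta^\lambda-\beta^\lambda\|_\infty\le(\alpha+o(1))\eta<\eta .
\tag{7}
$$
Together with Condition 4, this proves (a).

In case (b), (7) keeps every noise coefficient below $\tau$ for all $\lambda\ge\lambda^*(\tau+\eta)$. It also gives $\|\hat\beta^\lambda\|_\infty>\tau$ at $\lambda=\lambda^*(\tau+\eta)$. The first crossing thus occurs in this range, at a variable in $\mathcal S$. ∎

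### A.2 Proof of Proposition 1

At $\theta=0$, the Schur complement of the leading $2\times2$ block of $\Gamma$ is
$$
\begin{pmatrix}0.15&0.125\\0.125&0.1875\end{pmatrix},
$$
which has determinant $0.0125$ and is positive definite. Since $\theta\to0$, the design is well defined for large $n$, and $\kappa_c=n+1$ for some constant $c>0$.

**The path.** The Lasso depends on a response $Y$ only through $q=n^{-1}X^TY$. Put
$$
g=4(q_1-q_4),\qquad H=10q_3-6q_1-4q_4,
$$
and suppose that
$$
\|q-(2,1,2,2,0,\dots,0)^T\|_\infty\to0,\qquad g/\tau\to1/2,\qquad H/\tau\to1 .
\tag{8}
$$
For $\beta$ supported on $\{1,3,4\}$, the residual correlations $r=q-G\beta$ satisfy
$$
10(r_3-r_1)=H-g+\beta_1-\beta_3-1.5\beta_4,\qquad 4(r_4-r_1)=\beta_1-\beta_4-g .
$$
These identities give the last column of the following table.

| Segment | $(\beta_1,\beta_3,\beta_4)$ | Range | Correlations |
|---|---|---|---|
| 1 | $(0,\ t,\ 0)$ | $0\le t\le H-g$ | $r_3\ge r_1>r_4$ |
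| 2 | $(t,\ H-g+t,\ 0)$ | $0\le t\le g$ | $r_3=r_1\ge r_4$ |
| 3 | $(g+t,\ H-t/2,\ t)$ | $0\le t\le\tau-g$ | $r_3=r_1=r_4$ |

On all three segments, $r_1,r_3,r_4\to2$, $r_2\to1$, and the other coordinates tend to zero uniformly. The KKT conditions therefore hold with $\lambda=r_3$, which decreases in $t$ at rates $1$, $1.9$ and $1.3$, respectively. By strict convexity, the segments form the initial part of the unique Lasso path.

If $H>\tau$, variable 3 reaches $\tau$ first, on segment 2. If $H<\tau$, variable 1 reaches $\tau$ first, at the end of segment 3, where
$$
(\beta_1,\beta_3,\beta_4)=\tau\,(1,\ 3/4,\ 1/2)+o(\tau).
\tag{9}
$$

**The hypotheses.** Here $b=\beta_0$. For $w\in N$ and $q=Gw$,
$$
g=w_1-2w_2=\tau/2+O(\delta_n),\qquad H=\tau(1-\delta_n)w_2\le\tau(1-\delta_n^2)<\tau .
$$
As $\delta_n=o(\tau)$, both (8) and (9) hold uniformly on $N$, with $\mathcal A^*=\{1,3,4\}$ and $\lambda^*\to2$. Since $\tau/\lambda_0\to\infty$, Conditions 4 and 6 hold uniformly with $c_4=1/5$ and $c_5=1/3$.

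The left side of Condition 7 is at most $\sqrt6$, while $\lambda^*/\lambda_0\to\infty$. Conditions 1 and 5 are immediate. The two true columns are orthogonal, so the left side of Condition 8 is zero for every $\mathcal A\subset\mathcal S_0$.

**The sample.** Now $q=G\beta_0+\xi$ with $\xi\sim N(0,\sigma^2G/n)$. Because $\|\xi\|_\infty=o_P(\tau)$, (8) holds in probability. Moreover,
$$
H\sim N\big(\tau-\tau\delta_n,\ 8\sigma^2/n\big),
$$
since $(-6,0,10,-4)\,\Gamma\,(-6,0,10,-4)^T=8$. As $\sqrt n\,\tau\delta_n\to0$, we obtain $P(H>\tau)\to1/2$. The refitted coefficient of variable 3 is $q_3$, which tends to 2 in probability and so exceeds $\tau$ with probability tending to one. ∎

### A.3 Proof of Proposition 2

Let $\gamma^\lambda$ be the population Lasso solution restricted to $\mathcal A^*$, and put $r^\lambda=G(b-\gamma^\lambda)$. Since $|\mathcal A^*|<\kappa_c$, this solution is unique and continuous in $\lambda$. It is zero for large $\lambda$.

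The entries of $G$ are at most 1 in magnitude. Whenever $\|\gamma^\lambda\|_\infty\le2\tau$, we therefore have
$$
\|r^\lambda-\lambda^*z^{\lambda^*}\|_\infty\le3\tau|\mathcal A^*|=o(\lambda^*),
$$
where the last step uses Lemma 2. Taking $j\in\mathcal A^*$ gives $\lambda\ge|r_j^\lambda|\ge(1-o(1))\lambda^*$. For $j\notin\mathcal A^*$ and large $n$, Condition 6 then gives
$$
|r_j^\lambda|\le(1-c_5+o(1))\lambda^*\le(1-c_5/2)\lambda .
$$
Thus $\gamma^\lambda$ solves the unrestricted problem. All Lasso solutions have the same fitted vector, so all are supported on $\mathcal A^*$. Hence $\beta^\lambda=\gamma^\lambda$ and $T_\lambda\subseteq\mathcal A^*$. The lower bound on $\lambda$ also forces the path to reach $2\tau$ before $\lambda$ falls to $\lambda^*/2$.

If $\mathcal A^*\subseteq\mathcal S$, then for $\lambda\ge\lambda^*(2\tau)$ the noise coefficients vanish and $|T_\lambda|\le s=o((\tau/\lambda_0)^2)$. Condition 9 follows with $\eta=\tau/2$. ∎

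## B Technical details for variants of Theorem 1

**The data-dependent penalty.** Fu and Fan state (13) at the value of $\lambda^*$ computed from the least squares vector $w$, where $w_{\mathcal S}=b_{\mathcal S}+G_{\mathcal S\mathcal S}^{-1}a_{\mathcal S}$, on an event where $w\in N$. Our lemmas are deterministic, so they apply with $w$ in place of $b$ and $n^{-1}X_{\mathcal A^c}^T(I-P_{\mathcal S})\tilde\varepsilon$ in place of $a$.

The latter vector obeys the same mean and variance bounds as $a$, and hence (6). Also, $\|w-b\|_2\le\sqrt s\,\nu/c^2=o(\tau)$ when $\|a\|_\infty\le\nu$, so $w$ satisfies Condition 5. Outside an event of probability at most $4p^{1-K^2/2}$, part (a) therefore holds at their penalty whenever $w$ satisfies Conditions 4 and 6. Under their assumptions, this includes every $w\in N$.

**Other error distributions.** Normality enters only through (6). Both conclusions hold for any error distribution on the event $\|a\|_\infty\le\alpha c\lambda_0$, for fixed $\alpha<1$ and large $n$. Taking $\mathcal A=\emptyset$ gives $b=\beta_0$ and $a=n^{-1}X^T\varepsilon$, the setting of their Proposition 1.

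**Bounded dimension.** If $p$ is bounded, then $|T_\lambda|\le p$ and $\sqrt n\,\tau\to\infty$. Let $K\to\infty$ slowly enough that $\nu=o(\tau)$. Then the bound in (6) tends to zero, and Lemma 1 bounds the error by $o(\tau)$. This gives (a), and also (b) when $\eta/\tau$ is bounded away from zero.
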